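\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\bmu}{{\boldsymbol \mu}}
\newcommand{\tr}{{\text{\rm tr}}}

\begin{document}

\title{\bf Inadmissibility of the Lawley--Hotelling and Roy tests for the independence of two normal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The independence of two normal vectors is classically tested with the criteria of Wilks, Pillai, Lawley--Hotelling and Roy. All four are admissible in regression with a fixed design. We prove that, as tests of independence, the last two are inadmissible at every level whenever both dimensions are at least two and the sample size exceeds their sum. Each is beaten at every alternative by an affine invariant test of the same size. In a family of criteria that starts at Pillai's and passes through Wilks's, the latter is exactly the last admissible member. Under the same conditions, the most powerful invariant test against a given alternative is also inadmissible if the first canonical correlation of that alternative is close enough to one and the others close enough to zero, although no invariant test can improve on it. The inadmissibility results follow from one criterion, obtained by continuing the boundary of the critical region to negative values of a squared canonical correlation. By contrast, the trace test of Li, Chen and Yao is admissible in all dimensions. The improvement of Roy's test is explicit up to a small constant; the other improvements are not constructive.
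\end{abstract}

\noindent{\it Keywords:} Admissibility; Canonical correlation; High-dimensional testing; Independence test; Invariance.

\section{Introduction}
\label{sec:intro}

Deciding whether two groups of variables are related is a routine step in multivariate analysis. In the construction of a gene co-expression network, for instance, the decision is made for every pair of genes, and the dimensions change from one pair to the next \citep{LCY15}. Several tests are available, and they are usually compared by simulation at a few alternatives. Such comparisons leave a basic question unanswered: which of these tests can be beaten at all alternatives at once?

Let $\X$ and $\Y$ have dimensions $p_1\le p_2$, and put $p=p_1+p_2$. We assume throughout that they are jointly normal, with unknown mean $\bmu$ and unknown positive definite covariance matrix $\Sigma$. A sample of size $N=n+1$ has mean $\bar\z$ and covariance matrix $S_n$, with divisor $n$. Write
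\[
\Sigma=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xy}\\ \Sigma_{yx}&\Sigma_{yy}\end{pmatrix},\qquad
S_n=\begin{pmatrix}S_{xx}&S_{xy}\\ S_{yx}&S_{yy}\end{pmatrix}.
\]
The problem is to test
\begin{equation}\label{hyp}
H_0:\Sigma_{xy}=0\quad\text{against}\quad H_1:\Sigma_{xy}\ne0.
\end{equation}
When $n\ge p$, let $\lambda_1\ge\dots\ge\lambda_{p_1}$ be the eigenvalues of $S_{xx}^{-1}S_{xy}S_{yy}^{-1}S_{yx}$, the squared sample canonical correlations. A test is called \emph{invariant} if it is unchanged by nonsingular affine maps of $\X$ and of $\Y$, that is, if it depends only on $\lambda=(\lambda_1,\dots,\lambda_{p_1})$. Its power depends only on the population canonical correlations $\rho_1\ge\dots\ge\rho_{p_1}$. The four classical criteria \citep{Anderson03} are
\[
\Lambda=\prod_i(1-\lambda_i),\qquad C_1=\sum_i\lambda_i,\qquad \sum_i\frac{\lambda_i}{1-\lambda_i},\qquad \lambda_1,
\]
named respectively after Wilks, Pillai, Lawley--Hotelling and Roy. Small values of the first and large values of the others lead to rejection.

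High-dimensional limits of $\Lambda$ and $C_1$ were found by \citet{JBZ13}. For dimensions that may exceed $n$, \citet{SR12} and \citet{LCY15} use
\[
C_2=\tr(S_{xy}S_{yx})-n^{-1}\tr(S_{xx})\tr(S_{yy}),
\]
and \citet{Li26} regularizes the canonical correlations. In all the power comparisons of \citet{LCY15}, the test based on $C_2$ did better than those based on $\Lambda$ and $C_1$.

A test $\varphi'$ \emph{dominates} $\varphi$ if its rejection probability is no larger throughout $H_0$ and no smaller throughout $H_1$, and the two differ somewhere. A test that is not dominated is \emph{admissible}. The results on admissibility closest to ours are the following.
\begin{enumerate}
\item If the observations of one vector are held fixed, \eqref{hyp} becomes a multivariate linear hypothesis. All four classical tests are then admissible; see \citet{Ghosh64}, \citet{KS65}, \citet{Schwartz67} and \citet[Section 8.10]{Anderson03}.
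\item For \eqref{hyp} itself, \citet{KS65} proved that Wilks's test is a Bayes test, and is admissible, when $n>p$.
\item Complete class theorems for a simple null hypothesis, which apply after reduction by invariance, were developed by \citet{Marden82} and \citet{BM89}. Methods of this kind have given inadmissibility results for variants of \eqref{hyp} with $p_1=1$ \citep{Marden81}, for the general multivariate analysis of variance \citep{Marden83}, and for extreme root tests of the equality of two covariance matrices \citep{CM88}.
\end{enumerate}
We know of no earlier result that decides the admissibility of the Lawley--Hotelling or Roy test for \eqref{hyp}.

We show that both are inadmissible, at every level, under the condition
\begin{equation}\label{dim}
2\le p_1\le p_2,\qquad n\ge p_1+p_2.
\end{equation}
Neither restriction can be removed. For $p_1=1$ the four tests coincide and are admissible, while for $n<p$ the two statistics are undefined or degenerate. We also show that, under \eqref{dim}, a test may be admissible among invariant tests and still be beaten at every alternative by a test that is not invariant. On the other hand, all three tests compared by \citet{LCY15} are admissible.

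Section \ref{sec:main} states the results on invariant tests, and Section \ref{sec:trace} treats trace criteria in arbitrary dimensions. Section \ref{sec:conc} discusses what remains open. All proofs are collected in Section \ref{sec:proofs}.

\section{Admissibility of invariant tests for the independence}
\label{sec:main}

We say that $\varphi'$ \emph{strictly dominates} $\varphi$ if the two tests have the same rejection probability at every point of $H_0$, and $\varphi'$ has strictly larger power at every point of $H_1$. Tests may be randomized.

\subsection{The classical criteria}

Consider the two families of statistics
\[
P_s=\sum_i\{(1-\lambda_i)^{-s}-1\},\quad s>0,\qquad
Q_\tau=-\frac1\tau\sum_i\log(1-\tau\lambda_i),\quad \tau>0,
\]
with $Q_\tau=\infty$ if $\tau\lambda_1\ge1$, and with $Q_0=C_1$. Thus $P_1$ is the Lawley--Hotelling statistic and $Q_1=-\log\Lambda$. The corresponding tests reject when the statistic exceeds a constant $c\in(0,\infty)$.

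\begin{theorem}\label{th1}
Assume \eqref{dim}.
\begin{enumerate}[(i)]
\item At every level $\alpha\in(0,1)$, the Lawley--Hotelling test and Roy's test are each strictly dominated by an invariant test. So is the test based on $P_s$, for every $s>0$.
\item For every $c\in(0,\infty)$, the test based on $Q_\tau$ is admissible if $0\le\tau\le1$, and is strictly dominated by an invariant test if $\tau>1$.
\end{enumerate}
\end{theorem}

The likelihood ratio test therefore lies at the edge of the admissible class. It is the last admissible member of the family $Q_\tau$. Since $P_s/s\to-\log\Lambda$ as $s\to0$, it is also a limit of the inadmissible tests in part (i).

The Lawley--Hotelling and Roy tests are admissible for every fixed design of full rank, yet inadmissible when the design is drawn from a normal population. This is a testing counterpart of the ancillarity paradox of \citet{Brown90}. With a fixed design, distant alternatives have arbitrarily steep likelihood ratios, and the admissibility proofs for these two tests rely on that. With a normal design, the suitably normalized likelihood ratio of $\lambda$ converges to an analytic function even as the $\rho_i$ tend to one.

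Roy's test can be improved by adding a little of Pillai's trace.

\begin{theorem}\label{th2}
Assume \eqref{dim} and let $\alpha\in(0,1)$. There is $\epsilon_0=\epsilon_0(n,p_1,p_2,\alpha)>0$ such that, for $0<\epsilon<\epsilon_0$, the size $\alpha$ test rejecting for large $\lambda_1+\epsilon C_1$ strictly dominates Roy's test of size $\alpha$.
\end{theorem}

\subsection{Most powerful invariant tests}

Against a given vector $(\rho_1,\dots,\rho_{p_1})\ne0$ there is an almost everywhere unique most powerful invariant test of size $\alpha$. For $\rho_2=0$ it is the likelihood ratio test studied in high dimensions by \citet{JO20}. By uniqueness, no invariant test dominates it.

\begin{theorem}\label{th3}
Assume \eqref{dim} and let $\alpha\in(0,1)$. There is $\epsilon_1=\epsilon_1(n,p_1,p_2,\alpha)>0$ with the following property. If $\rho_1>1-\epsilon_1$ and $\rho_2<\epsilon_1$, then the most powerful invariant test of size $\alpha$ against $(\rho_1,\dots,\rho_{p_1})$ is strictly dominated.
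\end{theorem}

The better test has larger power at every alternative, including all those for which the invariant test was designed. It can be taken invariant under affine maps of the larger vector $\Y$. It breaks the symmetry only by using the order of the coordinates of $\X$.

\subsection{A general criterion}

Regard an invariant test $\varphi$ as a symmetric function on $[0,1)^{p_1}$. Its \emph{boundary} $\partial\varphi$ is the set of points all of whose neighbourhoods meet both $\{\varphi>0\}$ and $\{\varphi<1\}$ in sets of positive Lebesgue measure. Put
\[
\Gamma(\varphi)=\{(x,y)\in[0,1)^2:(x,y,0,\dots,0)\in\partial\varphi\}.
\]
For the usual tests this is a curve. The next theorem says that its analytic continuation cannot go to $y=-\infty$ too quickly if $\varphi$ is admissible.

\begin{theorem}\label{th4}
Assume \eqref{dim} and let $\varphi$ be an invariant test. Suppose that every real analytic function on $(-\infty,1)^2$ that vanishes on $\Gamma(\varphi)$ has a sequence of zeros $(x_j,y_j)$ with
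\begin{equation}\label{escape}
0\le x_j<1,\qquad y_j\to-\infty,\qquad \liminf_{j\to\infty}|y_j|(1-x_j)^{2n-p+1}>0.
\end{equation}
Then $\varphi$ is strictly dominated by a test that is invariant under affine maps of $\Y$. If the sequence can always be chosen so that the lower limit is infinite, then $\varphi$ is strictly dominated by an invariant test.
\end{theorem}

The Lawley--Hotelling curve is $(1-x)^{-1}+(1-y)^{-1}=c+2$. Along it $x$ stays away from one as $y\to-\infty$, so the lower limit is infinite. Along Wilks's curve, $(1-x)(1-y)$ is constant and the limit is zero. Theorem \ref{th3} comes from the borderline case of a finite positive lower limit, and it needs the exact exponent $2n-p+1$.

\section{Trace criteria in high dimensions}
\label{sec:trace}

The test of \citet{LCY15} divides $C_2$ by a function of $S_{xx}$ and $S_{yy}$. It therefore compares $\tr(S_{xy}S_{yx})$ with a threshold that depends on these two matrices only. Every test of this form is admissible, and so are its ridge versions.

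\begin{theorem}\label{th5}
Let $n,p_1,p_2\ge1$ be arbitrary, and let $c(S_{xx},S_{yy})$ be a measurable real function. The test that rejects if and only if $T>c(S_{xx},S_{yy})$ is admissible for \eqref{hyp} in each of the following cases.
\begin{enumerate}[(i)]
\item $T=\tr(S_{xy}S_{yx})$.
\item $T=\tr\{(S_{xx}+r_1I)^{-1}S_{xy}(S_{yy}+r_2I)^{-1}S_{yx}\}$, where $r_1,r_2\ge0$ are constants and $r_i>0$ if $p_i\ge n$.
\end{enumerate}
\end{theorem}

Case (ii) includes $C_1$ whenever $p_2<n$. The proof combines the priors of \citet{KS65} with a conditioning argument in the manner of \citet{MT67}. Together with Theorem \ref{th1}(ii), it shows that none of the tests based on $\Lambda$, $C_1$ and $C_2$ can dominate another.

\section{Concluding remarks}
\label{sec:conc}

For normal vectors satisfying \eqref{dim}, the admissibility of all four classical tests is now decided: Wilks's and Pillai's tests are admissible, and the other two are not. Moreover, admissibility among invariant tests does not imply admissibility.

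The results hold in finite samples, but they do not measure the gain in power, which may be very small. Except in Theorem \ref{th2}, the better tests come from a separation argument, and an explicit improvement of the Lawley--Hotelling test remains to be found. Theorem \ref{th4} is only a sufficient condition for inadmissibility. In particular, we do not know whether the most powerful invariant tests against weak alternatives are admissible.

\section{Proofs}
\label{sec:proofs}

Condition \eqref{dim} is assumed until Section \ref{sec:adm}. We write $\langle A,B\rangle=\tr(A'B)$, and $\|\cdot\|$ for the spectral norm. The symbol $\E_0$ denotes expectation over the data when $\Sigma=I$. Constants $C$ may change from line to line.

\subsection{Lemmas}

We begin with a reduction by triangular matrices, as in \citet{GK64}. Let $A=nS_n$, let $A_{xx}=T_1T_1'$ and $A_{yy}=T_2T_2'$ be the Cholesky factorizations, and put
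\[
U=T_1^{-1}A_{xy}(T_2')^{-1}.
\]
The squared singular values of $U$ are the $\lambda_i$. When $\Sigma=I$, the QR factorization of Gaussian matrices shows that $T_1$, $T_2$ and $U$ are independent, and that the law of $U$ is invariant under orthogonal multiplication on either side. The ordered roots then have density proportional to
\begin{equation}\label{jacobi}
\prod_i\lambda_i^{(p_2-p_1-1)/2}(1-\lambda_i)^{(n-p-1)/2}\prod_{i<j}(\lambda_i-\lambda_j)_+
\end{equation}
on $(0,1)^{p_1}$ \citep[Chapter 13]{Anderson03}.

The matrix $U$ is unchanged when $\X$ and $\Y$ are multiplied by lower triangular matrices with positive diagonals. For tests based on $U$ we may therefore assume that
\[
\Sigma^{-1}=\begin{pmatrix}I&-M\\-M'&I\end{pmatrix},\qquad \|M\|<1.
\]
The singular values of $M$ are the $\rho_i$. The likelihood ratio of $A$ with respect to $\Sigma=I$ is $|I-MM'|^{n/2}\exp\langle T_1'MT_2,U\rangle$.

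Let $\E$ denote expectation over independent $T_1,T_2,O_1,O_2$, where the $T_i$ have their laws under $\Sigma=I$ and $O_i$ is a Haar orthogonal matrix of order $p_i$. For $\|M\|\le1$ and $\|U\|<1$, put $W=O_1'T_1'MT_2O_2$ and
\begin{equation}\label{L}
\begin{split}
L_M(U)&=\E\cosh\langle T_1'MT_2O_2,U\rangle,\\
\bar L_M(U)&=\E L_M(O_1U)=\E\prod_i\cosh(\sqrt{\lambda_i}\,W_{ii}).
\end{split}
\end{equation}
The last equality follows from the singular value decomposition of $U$ and sign changes of the columns of $O_2$. If $\delta$ is a bounded function of $UU'$, then
\begin{equation}\label{power}
\E_\Sigma\delta=|I-MM'|^{n/2}\,\E_0(\delta L_M).
\end{equation}
If $\delta$ depends only on $\lambda$, the same holds with $\bar L_M$. Note that $UU'$ is invariant under affine maps of $\Y$.

Let $\beta_d$ denote a Beta$(1/2,(d-1)/2)$ variable. Let $B$ be the square of the $(1,1)$ entry of $O_1$, so that $B$ is distributed as $\beta_{p_1}$. A \emph{weight} is a continuous function $h\ge0$ on $[0,1]$ with $\E h(B)=1$. For $x,y<1$ define
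\[
L_M^h(x,y)=\E\{h(B)\cosh(\sqrt x\,W_{11})\cosh(\sqrt y\,W_{22})\}.
\]
For $y<0$ the last factor is $\cos(|y|^{1/2}W_{22})$, and similarly for $x$. If $x,y\in[0,1)$ and $U_{x,y}$ is the rectangular diagonal matrix with entries $\sqrt x,\sqrt y,0,\dots,0$, then
\begin{equation}\label{avg}
L_M^h(x,y)=\E\{h(B)L_M(O_1U_{x,y})\}.
\end{equation}

We use the compact parameter set $\Theta=[0,1]\times\{D:\|D\|=1\}$, where $D$ is $p_1\times p_2$. For $\theta=(t,D)$ put
\[
k_\theta=\frac{L_{tD}-1}{t^2},\qquad \bar k_\theta=\frac{\bar L_{tD}-1}{t^2},\qquad k^h_\theta=\frac{L^h_{tD}-1}{t^2},
\]
with the limiting values at $t=0$. For a probability measure $\pi$ on $\Theta$, the integrals of these functions are denoted by $k_\pi$, $\bar k_\pi$ and $k_\pi^h$.

\begin{lemma}\label{lem1}
The functions $k_\theta(U)$ and $\bar k_\theta(U)$ are nonnegative and jointly continuous on $\Theta\times\{\|U\|<1\}$. For every $\pi$ and every weight $h$, the function $k_\pi^h$ is real analytic on $(-\infty,1)^2$.
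\end{lemma}

\begin{proof}
For $\|D\|=1$ the nuclear norm of $T_1'DT_2$ is at most $Z/2$, where $Z=\tr(T_1T_1')+\tr(T_2T_2')\sim\chi^2_{np}$. Also $\E(Z^2e^{rZ/2})<\infty$ for $r<1$. For complex $z$ and $0<t\le1$,
\[
t^{-2}|\cosh(tz)-1|\le\tfrac12|z|^2e^{|{\rm Re}\,z|}.
\]
Dominated convergence gives the continuity, and nonnegativity is clear.

The integrand defining $k^h_\pi$ is entire in $(x,y)$. Write the product of the two hyperbolic cosines as an average of two hyperbolic cosines, and use $|W_{11}|+|W_{22}|\le Z/2$ for $M=D$. On bounded sets where $|{\rm Re}\sqrt x|$ and $|{\rm Re}\sqrt y|$ are at most $r<1$, the integrand is then bounded by $CZ^2e^{rZ/2}$. Hence $k_\pi^h$ is holomorphic near $(-\infty,1)^2$.
\end{proof}

The next lemma is a version of the complete class arguments of \citet{Marden82} and \citet{BM89}. For an invariant test $\varphi$, let $\mathcal B(\varphi)$ be the set of matrices $U$ whose vector of squared singular values lies in $\partial\varphi$.

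\begin{lemma}\label{lem2}
If an invariant test $\varphi$ is not strictly dominated by any test based on $UU'$, then some $k_\pi$ is constant on $\mathcal B(\varphi)$. If it is not strictly dominated by any invariant test, then some $\bar k_\pi$ is constant on $\mathcal B(\varphi)$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the convex set of measurable functions $\delta(U)$ with compact support in $\{\|U\|<1\}$ such that $0\le\varphi+\delta\le1$ and $\E_0\delta=0$. Each $\delta\in\mathcal D$ gives a continuous function $\theta\mapsto\E_0(\delta k_\theta)$ on $\Theta$.

Suppose one of these functions is everywhere positive. Averaging $\delta(UO_2)$ over $O_2$ keeps $\delta$ in $\mathcal D$ and does not change the function. So we may take $\delta$ to depend on $UU'$ only. By \eqref{power}, $\E_\Sigma\delta=0$ under $H_0$, while for $M=tD$ with $0<t<1$,
\[
\E_\Sigma\delta=|I-MM'|^{n/2}\,t^2\,\E_0(\delta k_\theta)>0.
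\]
Then $\varphi+\delta$ strictly dominates $\varphi$, contrary to the assumption.

The image of $\mathcal D$ in $C(\Theta)$ is therefore disjoint from the open cone of positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\pi$ with $\E_0(\delta k_\pi)\le0$ for all $\delta\in\mathcal D$.

Suppose that $k_\pi(U_1)>k_\pi(U_2)$ for some $U_1,U_2\in\mathcal B(\varphi)$. Choose small neighbourhoods $N_1,N_2$ of these points with $\inf_{N_1}k_\pi>\sup_{N_2}k_\pi$. Both $(1-\varphi)1_{N_1}$ and $\varphi1_{N_2}$ have positive null expectation, by \eqref{jacobi} and orthogonal invariance. For suitable $a_1,a_2>0$, the function $\delta=a_1(1-\varphi)1_{N_1}-a_2\varphi1_{N_2}$ lies in $\mathcal D$ and has $\E_0(\delta k_\pi)>0$. This contradiction proves the first assertion. For the second, use $\bar k_\theta$ and average $\delta$ on both sides.
\end{proof}

We next study the kernels at negative $y$. Let $\zeta$ be a spherical vector in $\mathbb R^{p_2}$ with $|\zeta|^2\sim\chi_n^2$. Expanding in moments gives, for complex vectors $\bu$,
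\[
\E e^{\bu'\zeta}=g(\bu'\bu/2),\qquad g(z)={}_1F_1(n/2;p_2/2;z).
\]
The function $g$ is increasing on $[0,\infty)$, with $g(0)=1$. Since $g(-s^2/2)$ is the characteristic function of a law with a density, $|g|\le1$ on $(-\infty,0]$ and $g(-\infty)=0$. For $z<1$ let
\[
f(z)=\E g(z\chi_n^2/2)={}_2F_1(n/2,n/2;p_2/2;z),
\]
and put
\[
\gamma=n-\frac{p_2}2,\qquad \kappa=\gamma-\frac{p_1-1}2=\frac{2n-p+1}2.
\]
Condition \eqref{dim} gives $0<\gamma<2\kappa$. We have $|f|\le1$ on $(-\infty,0]$. The $m$th Taylor coefficient of $f$ is positive and of exact order $m^{\gamma-1}$, so
\begin{equation}\label{f}
C^{-1}(1-z)^{-\gamma}\le f(z)\le C(1-z)^{-\gamma},\qquad 0\le z<1.
\end{equation}

Let $\omega$ be uniform on the unit sphere of $\mathbb R^{p_1}$. If $M=\ba\bb'$ with unit vectors $\ba,\bb$, then $W$ is distributed as $R\omega\zeta'$, with independent factors and $R^2\sim\chi_n^2$. For such $M$ the function $\bar L_M$ is
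\[
\psi(\lambda)=\E f\Big(\sum_i\lambda_i\omega_i^2\Big),
\]
and $L^h_M(x,y)$ with $h=1$ is $\psi(x,y):=\E f(x\omega_1^2+y\omega_2^2)$.

\begin{lemma}\label{lem3}
Let $h$ be a weight, and let $M$ have singular values $1\ge\rho_1\ge\rho_2\ge\cdots$. For $0\le x<1$ and $y\le0$,
\begin{equation}\label{upper}
|L_M^h(x,y)|\le\frac{C(1-\rho_1^2x)^{-\gamma}}{(1+\rho_1|y|^{1/2})(1+\rho_2|y|^{1/2})}.
\end{equation}
If $\rho_2\le1/2$, the numerator may be replaced by $C(1-x)^{-\kappa}$. Moreover, for $3/4\le x<1$ and $y\le x$,
\begin{equation}\label{lower}
\psi(x,y)\ge C^{-1}(1-x)^{-\kappa}\max(1,-y)^{-1/2}-1.
\end{equation}
The constants depend only on $n$, $p_1$, $p_2$ and $h$.
\end{lemma}

\begin{proof}
The matrix $V=T_iO_i$ has a right orthogonally invariant law, and $VV'$ is Wishart. Its density is therefore proportional to $|\det V|^{n-p_i}\exp\{-\tr(VV')/2\}$. Write $|\det V|$ as the product of the distances of each column from the span of the preceding ones, and integrate out all columns but the first two. This shows that the first column is spherical with squared length $\chi_n^2$. Given the first column, the second has density
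\begin{equation}\label{col}
C|\bv^\perp|^{n-p_i}e^{-|\bv|^2/2},\qquad \bv\in\mathbb R^{p_i},
\end{equation}
where $\bv^\perp$ is the component of $\bv$ orthogonal to the first column.

Let $\bv_j$ and $\w_j$ be the columns of $T_1O_1$ and $T_2O_2$, so that $W_{jj}=\bv_j'M\w_j$. Since $n-p_2$ is an integer not less than two, the density \eqref{col} for $i=2$ has integrable weak derivatives up to order three. Its Fourier transform at $\bu$ is thus bounded by $C(1+|\bu|^2)^{-3/2}$, uniformly in $\w_1$. Integrating over $\w_2$ with $T_1,O_1,\w_1$ fixed, and then bounding $h$, we obtain
\[
|L_M^h(x,y)|\le C\,\E\{\cosh(\sqrt x\,W_{11})(1+|y|\,|M'\bv_2|^2)^{-3/2}\}.
\]
Let $s_1,s_2$ be the coordinates of $\bv_2$ along the first two left singular vectors of $M$. The last factor is at most $\prod_{i=1}^2(1+|y|\rho_i^2s_i^2)^{-3/4}$. The conditional density of $\bv_2$ given $\bv_1$ is at most $Ce^{-|\bv|^2/4}$, and
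\[
\int_{\mathbb R} e^{-s^2/4}(1+b^2s^2)^{-3/4}\,ds\le\frac C{1+b},\qquad b\ge0.
\]
This proves \eqref{upper} with numerator
\[
C\,\E\cosh(\sqrt x\,W_{11})=C\,\E f(x|M'\omega|^2).
\]
By \eqref{f}, this is at most $C(1-\rho_1^2x)^{-\gamma}$.

Suppose $\rho_2\le1/2$. In the basis of left singular vectors, $|M'\omega|^2\le(1+3\omega_1^2)/4$. Hence
\[
1-x|M'\omega|^2\ge\tfrac34(1-x\omega_1^2)\ge\tfrac34\max(1-x,1-\omega_1^2).
\]
Since $P(1-\omega_1^2\le u)\le Cu^{(p_1-1)/2}$ and $\gamma>(p_1-1)/2$, the numerator is at most $C(1-x)^{-\kappa}$.

For \eqref{lower}, put $\eta=1-x\le1/4$ and $b=\max(1,-y)$. The density of $(\omega_2,\dots,\omega_{p_1})$ is bounded below on the unit ball. Thus the event
\[
\omega_2^2\le\eta/b,\qquad \sum_{i\ge3}\omega_i^2\le\eta
\]
has probability at least $C^{-1}\eta^{(p_1-1)/2}b^{-1/2}$. On it, $x\omega_1^2+y\omega_2^2\ge1-4\eta\ge0$. Use \eqref{f} on this event and $f\ge-1$ elsewhere.
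\end{proof}

\begin{lemma}\label{lem4}
Let $M=\ba\bb'$ with unit vectors $\ba,\bb$. Suppose that $0\le x_j<1$, that $y_j\to-\infty$, and that $\psi(x_j,y_j)$ is bounded. Then, for every weight $h$,
\[
L^h_M(x_j,y_j)=\ell\,\psi(x_j,y_j)+o(1),
\]
where $\ell=h(1)$ if the first coordinate $a_1$ of $\ba$ is nonzero, and $\ell=\E h(\beta_n)$ if $a_1=0$.
\end{lemma}

\begin{proof}
Write $T_1'\ba=R\bq$ with $R>0$ and $|\bq|=1$. Then $\omega=O_1'\bq$ is uniform and independent of $(R,\bq)$. Integration over $T_2$ and $O_2$ gives
\[
L^h_M(x_j,y_j)=\E\{h(B)G_j\},\qquad G_j=g\{R^2(x_j\omega_1^2+y_j\omega_2^2)/2\}.
\]
We have $\E G_j=\psi(x_j,y_j)$ and $G_j\ge-1$, so $\E|G_j|$ is bounded. Also $G_j\to0$ almost surely.

For $0<\epsilon<1$ let $F_\epsilon=\{R>1/\epsilon,\ \omega_1^2>1-\epsilon\}$. Outside $F_\epsilon$,
\[
|G_j|\le g(\epsilon^{-2}/2)+g\{(1-\epsilon)R^2/2\},
\]
which is integrable. Therefore
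\begin{equation}\label{conc}
\E(|G_j|1_{F_\epsilon^c})\to0\quad\text{for every }\epsilon.
\end{equation}
The first column of $O_1$ has inner product $\omega_1$ with $\bq$. Hence $|B-q_1^2|\le\sqrt\epsilon$ on $F_\epsilon$. By \eqref{conc} and the uniform continuity of $h$,
\[
L^h_M(x_j,y_j)=\E\{h(q_1^2)G_j\}+o(1)=\E\{m(R)G_j\}+o(1),
\]
where $m(R)=\E\{h(q_1^2)\mid R\}$. In view of \eqref{conc}, it remains to show that $m(R)\to\ell$ as $R\to\infty$.

Represent $T_1T_1'$ as $\Xi'\Xi$, where $\Xi$ is an $n\times p_1$ standard normal matrix with first column $\xi_1$. Then $R=|\Xi\ba|$, and $q_1$ is the cosine of the angle between $\xi_1$ and $\Xi\ba$. We may write $\xi_1=a_1\Xi\ba+(1-a_1^2)^{1/2}\xi_0$, with $\xi_0$ standard normal and independent of $\Xi\ba$. If $a_1\ne0$, the conditional law of $q_1^2$ tends to the point mass at one as $R\to\infty$. If $a_1=0$, it is the law of $\beta_n$ for every $R$.
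\end{proof}

\subsection{Proof of Theorem \ref{th4}}
\label{sec:crit}

The hypothesis forces $\Gamma(\varphi)$ to be nonempty. By Lemma \ref{lem2}, the first assertion follows once we show that \emph{no $k_\pi$ is constant on $\mathcal B(\varphi)$}.

Suppose that $k_\pi=c$ on $\mathcal B(\varphi)$, where necessarily $c\ge0$. Consider the three weights
\[
h_m(u)=\frac{(1-u)^m}{\E(1-\beta_{p_1})^m},\qquad m=0,1,2.
\]
By \eqref{avg} and Lemma \ref{lem1}, the function $\sum_m(k^{h_m}_\pi-c)^2$ is real analytic on $(-\infty,1)^2$ and vanishes on $\Gamma(\varphi)$. So there is a sequence satisfying \eqref{escape} with
\begin{equation}\label{const}
k_\pi^{h_m}(x_j,y_j)=c,\qquad m=0,1,2.
\end{equation}
After dropping finitely many terms, $|y_j|\ge1$ and $(1-x_j)^{-\kappa}\le C|y_j|^{1/2}$.

We first show that only the set $\Theta_1=\{(1,D)\in\Theta:{\rm rank}\,D=1\}$ matters along this sequence. Let $h$ be one of the three weights, and let $\rho_2$ be the second singular value of $tD$. Lemma \ref{lem3} gives
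\[
|L^h_{tD}(x_j,y_j)|\le
\begin{cases}
C(1-t^2)^{-\gamma}(1+t|y_j|^{1/2})^{-1},& t<1,\\
C(1+\rho_2|y_j|^{1/2})^{-1},& t\ge1/2,\ \rho_2\le1/2,\\
C|y_j|^{\gamma/(2\kappa)-1},& \rho_2>1/2.
\end{cases}
\]
Since $\gamma<2\kappa$, the quantities $L^h_{tD}(x_j,y_j)$ are bounded uniformly in $j$ and $\theta$. They tend to zero if $t>0$ and $\theta\notin\Theta_1$.

Take $h=1$. The functions $\theta\mapsto k^h_\theta(x_j,y_j)$ are uniformly bounded above. For $t\ge1/2$ this follows from the preceding bounds. For $t\le1/2$, bound the cosine by one and use the estimate in the proof of Lemma \ref{lem1}, noting that $t\sqrt{x_j}\le1/2$. Off $\Theta_1$ these functions converge to $-t^{-2}$. This includes the limit $-\infty$ at $t=0$, where the function equals a positive multiple of $x_j+y_j$. Fatou's lemma and \eqref{const} now give
\[
J:=\int t^{-2}\,d\pi<\infty.
\]
In particular $\pi(t=0)=0$. Dominated convergence in \eqref{const} yields
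\begin{equation}\label{limit}
\lim_{j\to\infty}\int_{\Theta_1}L_D^{h_m}(x_j,y_j)\,d\pi=c+J>0,\qquad m=0,1,2.
\end{equation}
For $m=0$ this reads
\begin{equation}\label{atom}
\pi(\Theta_1)\,\psi(x_j,y_j)\to c+J>0.
\end{equation}

Let $\Theta_0$ be the part of $\Theta_1$ on which the first row of $D$ is zero. For $m=1,2$ we have $h_m(1)=0$. Applying Lemma \ref{lem4} and bounded convergence in \eqref{limit}, and comparing with \eqref{atom}, we get
\[
\pi(\Theta_0)\,\frac{\E(1-\beta_n)^m}{\E(1-\beta_{p_1})^m}=\pi(\Theta_1)>0,\qquad m=1,2.
\]
But $\E(1-\beta_d)^2/\E(1-\beta_d)=(d+1)/(d+2)$. The two equations therefore imply $n=p_1$, which contradicts \eqref{dim}. This proves the first assertion.

For the second, suppose that no invariant test strictly dominates $\varphi$. Lemma \ref{lem2} gives $\bar k_\pi=c$ on $\mathcal B(\varphi)$ for some $\pi$. Then \eqref{const} holds for $m=0$, along a sequence with $|y_j|(1-x_j)^{2\kappa}\to\infty$. The derivation of \eqref{atom} used only $m=0$, so \eqref{atom} holds. However, Lemma \ref{lem3} gives $|\psi(x_j,y_j)|\le C(1-x_j)^{-\kappa}|y_j|^{-1/2}\to0$, a contradiction. \qed

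\subsection{Proof of inadmissibility in Theorem \ref{th1}}

For Roy's test with critical value $c\in(0,1)$, the set $\Gamma(\varphi)$ contains $\{c\}\times[0,c]$. An analytic function vanishing there vanishes at $(c,y)$ for all $y<0$.

The other statistics have the form $\sum_i e(\lambda_i)$, where $e(x)=(1-x)^{-s}-1$, or $e(x)=-\tau^{-1}\log(1-\tau x)$ with $\tau>1$. In both cases $e$ is analytic with $e'>0$ where it is finite, $e(0)=0$, and $e$ takes all positive values. The curve
\[
y\mapsto(x(y),y),\qquad x(y)=e^{-1}\{c-e(y)\},\qquad -\infty<y<e^{-1}(c),
\]
is analytic, and it lies in $\Gamma(\varphi)$ for $y\ge0$. An analytic function vanishing on $\Gamma(\varphi)$ therefore vanishes on the whole curve. In the first case $e>-1$, so $0<x(y)<e^{-1}(c+1)<1$. In the second, $0<x(y)<1/\tau<1$.

In all cases \eqref{escape} holds with an infinite limit, and Theorem \ref{th4} applies. \qed

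\subsection{Proof of Theorem \ref{th2}}

Let $\varphi_0=1\{\lambda_1>c\}$ be Roy's test, and put $\xi=\lambda_2+\dots+\lambda_{p_1}$. After replacing $\epsilon/(1+\epsilon)$ by $\epsilon$, the new test is
\[
\varphi_\epsilon=1\{\lambda_1+\epsilon\xi>c+\epsilon d_\epsilon\},
\]
where $d_\epsilon\in[0,p_1]$ gives size $\alpha$. The tests differ only when $\lambda_1$ lies between $c$ and $c-\epsilon(\xi-d_\epsilon)$. For $\lambda_1$ near $c$, the density \eqref{jacobi} is a bounded uniformly continuous function times the integrable factor $\prod_{i\ge2}\lambda_i^{(p_2-p_1-1)/2}$. Integrating first in $\lambda_1$ and using Lemma \ref{lem1}, we obtain
\[
\E_0\{(\varphi_\epsilon-\varphi_0)k\}=\epsilon\,q(c)\,\E_0\{(\xi-d_\epsilon)k\mid\lambda_1=c\}+o(\epsilon),
\]
uniformly over $k=1$ and $k=\bar k_\theta$, $\theta\in\Theta$. Here $q(c)>0$ is the null density of $\lambda_1$ at $c$. The choice $k=1$ shows that $d_\epsilon\to\E_0(\xi\mid\lambda_1=c)$. Hence, uniformly in $\theta$,
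\begin{equation}\label{roy}
\epsilon^{-1}\E_0\{(\varphi_\epsilon-\varphi_0)\bar k_\theta\}\to q(c)\,\Cov_0(\xi,\bar k_\theta\mid\lambda_1=c).
\end{equation}

By \eqref{L}, $\bar k_\theta$ is a power series in $\lambda$ with nonnegative coefficients. The coefficient of each $\lambda_i$ is $b\,\tr(DD')\ge b$, where $b=n^2/(2p_1p_2)$. Thus $\bar k_\theta-b\xi$ is nondecreasing in every coordinate.

As in \citet{PO80}, we now use the FKG inequality: if a density $r$ satisfies $r(u\vee v)r(u\wedge v)\ge r(u)r(v)$, then bounded nondecreasing functions have nonnegative covariance \citep{KR80}. Each factor in \eqref{jacobi} satisfies this inequality, and hence so does the conditional density given $\lambda_1=c$. The covariance in \eqref{roy} is therefore at least $b\,\Var_0(\xi\mid\lambda_1=c)>0$. For small $\epsilon$ the left side of \eqref{roy} is positive for all $\theta$, and \eqref{power} completes the proof. \qed

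\subsection{Proof of Theorem \ref{th3}}

For $M\ne0$, the function $\bar L_M$ is strictly increasing in each $\lambda_i$. By \eqref{power}, the most powerful invariant test rejects when $\bar L_M$ exceeds a constant, and its boundary is the corresponding level set.

We first treat the limiting test $\varphi_*=1\{\psi(\lambda)>c_*\}$ of size $\alpha$. The function $\psi$ is continuous and strictly increasing, equals one at the origin, and is unbounded by \eqref{lower}. Its null distribution function is thus continuous and strictly increasing on $[1,\infty)$, and $c_*>1$. We claim that $\varphi_*$ satisfies the hypothesis of Theorem \ref{th4}.

We use the following case of a theorem of \citet{Sullivan71}. Near each of its points, the zero set of a nonzero real analytic function on a connected open subset of the plane consists of that point and an even number, possibly zero, of arcs issuing from it.

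Let $F$ be real analytic on $(-\infty,1)^2$ and vanish on $\Gamma(\varphi_*)$. Put
\[
\mathcal Z=\{F^2+(\psi-c_*)^2=0\},\qquad \mathcal Z^-=\mathcal Z\cap\{y\le x\}.
\]
Since $\psi\le1$ on $(-\infty,0]^2$, we have $x>0$ on $\mathcal Z^-$. Inside $[0,1)^2$, the set $\mathcal Z$ is exactly the level curve $\psi=c_*$. As $\psi(x,x)$ increases from $1$ to $\infty$ on $[0,1)$, the set $\mathcal Z$ meets the diagonal at exactly one point. There it is a smooth arc with slope $-1$.

Thus $\mathcal Z^-$ is a locally finite graph with exactly one vertex of odd degree. A finite graph has an even number of such vertices, so $\mathcal Z^-$ is not compact. On the other hand, \eqref{lower} shows that
\begin{equation}\label{curve}
(1-x)^{-2\kappa}\le C\max(1,-y)\quad\text{on }\mathcal Z^-,
\end{equation}
the case $x<3/4$ being trivial. If $y$ were bounded below on $\mathcal Z^-$, then $x$ would be bounded away from one and $\mathcal Z^-$ would be compact. So $\mathcal Z^-$ contains a sequence with $y_j\to-\infty$, and by \eqref{curve} it satisfies \eqref{escape}. This proves the claim. By Section \ref{sec:crit}, no $k_\pi$ is constant on $\mathcal B(\varphi_*)$.

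Now suppose that the theorem is false. Then there are rectangular diagonal matrices $M_j$, with diagonals tending to $(1,0,\dots,0)$, whose tests $\varphi_j=1\{\bar L_{M_j}>c_j\}$ are not strictly dominated. By Lemma \ref{lem2}, some $k_{\pi_j}$ is constant on $\mathcal B(\varphi_j)$. Passing to a subsequence, assume that $\pi_j\to\pi$ weakly. Lemma \ref{lem1} shows that $k_{\pi_j}\to k_\pi$ and $\bar L_{M_j}\to\psi$ locally uniformly. In particular $c_j\to c_*$.

Let $U\in\mathcal B(\varphi_*)$. Since $\psi$ is strictly increasing along the ray through $U$, there are $s_j\to1$ with $s_jU\in\mathcal B(\varphi_j)$ for large $j$. Hence $k_\pi(U)=\lim k_{\pi_j}(s_jU)$ does not depend on $U\in\mathcal B(\varphi_*)$, a contradiction. As only the first part of Lemma \ref{lem2} was used, the dominating tests can be based on $UU'$. \qed

\subsection{Proof of Theorem \ref{th5} and of admissibility in Theorem \ref{th1}}
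\label{sec:adm}

Let $\varphi$ be one of the tests concerned. Let $\varphi'$ have no larger rejection probability under $H_0$ and no smaller power under $H_1$. By sufficiency we may write $\varphi'=\varphi'(\bar\z,A)$. We show that $\varphi'=\varphi$ almost surely.

To remove the mean, let $\tilde\varphi(A)$ be the average of $\varphi'(\bar\z,A)$ over $\bar\z\sim N(0,2I/N)$, and put $\delta=\tilde\varphi-\varphi$. If $2I-\Sigma$ is positive definite, then $\E_\Sigma\tilde\varphi$ is the average of the rejection probability of $\varphi'$ over $\bmu\sim N(0,(2I-\Sigma)/N)$. For such $\Sigma$ we have $\E_\Sigma\delta\le0$ under $H_0$ and $\E_\Sigma\delta\ge0$ under $H_1$. Continuity gives $\E_\Sigma\delta=0$ under $H_0$. By uniqueness of Laplace transforms,
\begin{equation}\label{neyman}
\E_0(\delta\mid A_{xx},A_{yy})=0.
\end{equation}

For $\bu\in\mathbb R^{p_1}$, $\bv\in\mathbb R^{p_2}$ and $0<s\le1$, consider the two precision matrices
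\[
\Sigma^{-1}=I+\begin{pmatrix}\bu\bu'&\pm s\bu\bv'\\ \pm s\bv\bu'&\bv\bv'\end{pmatrix}.
\]
Both satisfy $\|\Sigma\|\le1$. Adding the two inequalities $\E_\Sigma\delta\ge0$ and using \eqref{neyman}, we get
\begin{equation}\label{ks}
\E_0\Big[\delta\,e^{-(\bu'A_{xx}\bu+\bv'A_{yy}\bv)/2}\{\cosh(s\bu'A_{xy}\bv)-1\}\Big]\ge0.
\end{equation}
After division by $s^2$ the integrand is bounded by one in absolute value. Letting $s\to0$ gives
\begin{equation}\label{local}
\E_0\Big[\delta\,e^{-(\bu'A_{xx}\bu+\bv'A_{yy}\bv)/2}(\bu'A_{xy}\bv)^2\Big]\ge0.
\end{equation}
We deduce in each case that $\delta wT$ is integrable and
\begin{equation}\label{bayes}
\E_0(\delta wT)\ge0,
\end{equation}
where $w=w(A_{xx},A_{yy})>0$ and $\varphi=1\{T>c\}$, with $c$ a function of $(A_{xx},A_{yy})$.

For Theorem \ref{th5}(i), take $\bu$ and $\bv$ in \eqref{local} to be $\epsilon$ times coordinate vectors. Divide by $\epsilon^4$, let $\epsilon\to0$, and sum over the coordinates. This gives \eqref{bayes} with $w=1$.

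For Theorem \ref{th5}(ii), which includes $Q_0$, integrate \eqref{local} against
\[
\exp\{-n(r_1|\bu|^2+r_2|\bv|^2)/2\}\,d\bu\,d\bv.
\]
This gives \eqref{bayes} with $w=|A_{xx}+nr_1I|^{-1/2}|A_{yy}+nr_2I|^{-1/2}$. Fubini's theorem applies because $T\le p_1$ and $\E_0w<\infty$. Indeed, if $r_i=0$, the corresponding determinant is a product of independent chi-square variables with at least $n-p_i+1\ge2$ degrees of freedom.

For $Q_\tau$ with $0<\tau\le1$, integrate \eqref{ks} with $s=\sqrt\tau$ against $d\bu\,d\bv$. This gives \eqref{bayes} with
\[
w=|A_{xx}|^{-1/2}|A_{yy}|^{-1/2},\qquad T=\prod_i(1-\tau\lambda_i)^{-1/2}-1,
\]
and $T$ is an increasing function of $Q_\tau$. The positive part of $\delta$ is supported on the acceptance region, where $T$ is bounded. So the positive part of the integrand is integrable, which justifies the interchange. The resulting inequality shows that the negative part is integrable too.

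Finally, $\delta(T-c)\le0$ pointwise, and by \eqref{neyman} the conditional expectations of $\delta T$ and $\delta(T-c)$ given $(A_{xx},A_{yy})$ agree. Thus \eqref{bayes} forces $\delta=0$ almost surely on $\{T\ne c\}$. On $\{T=c\}$ we have $\delta\ge0$, so \eqref{neyman} gives $\delta=0$ there as well. Hence $\tilde\varphi=\varphi$ almost surely. Since $\varphi$ takes only the values zero and one, and all the laws of $(\bar\z,A)$ are equivalent, $\varphi'=\varphi$ almost surely. \qed

\end{document}
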